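\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Data}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\A}{\bm{A}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\e}{\bm{e}}

\title{Exact Unlearning under Overparameterization by Projecting the Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many models fit the training data, unlearning can be posed as finding the least complex model that fits the retained samples. Block, Mokhtari, and Shakkottai proved that for deep linear networks, a first-order relaxation of this problem recovers an interpolator of minimum predictor norm exactly. We give a short proof of their theorem. Projecting the network's input onto the span of the retained inputs changes only the first layer, preserves every retained prediction, and gives the same function whichever interpolator we start from. Since projections do not increase norms, the theorem follows. The argument needs no duality, gradient formula, or nondegeneracy condition. Combining the same reduction with two known elementary arguments, we also prove their guarantees for linear models, the parameter norm, and two-layer perceptrons at full strength.
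\end{abstract}

\section{Introduction}

\textit{Machine unlearning} \cite{CY15} starts from a model trained on a dataset $\Data$ and a request to delete a forget set $\Data_f\subseteq\Data$. Its target is a model that could have been learned from the retain set $\Data_r=\Data\setminus\Data_f$. In the \textit{overparameterized} regime, fitting $\Data_r$ is too weak a requirement, since the trained model already meets it.

Block, Mokhtari, and Shakkottai \cite{BMS25} therefore ask for an interpolator of $\Data_r$ that minimizes a complexity measure $R$. They linearize the interpolation constraints at the trained parameters and penalize the drift from those parameters. Their central result, which we take as their main theorem, is that this relaxation is exact for linear networks of any depth when $R$ is the norm of the predictor \cite[Theorem~4.2]{BMS25}. Three companion theorems treat linear models, the parameter norm, and the width of a two-layer perceptron.

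The original proof of the main theorem first characterizes minimum-norm regression in three lemmas, starting from Lagrangian duality. A fourth lemma constructs a rank-one perturbation from the product of the upper layers, checks the linearized constraints by a gradient and trace computation, and expands the perturbed predictor. A final comparison transfers optimality to the relaxed problem. We replace the four lemmas with one substitution: \textit{feed the network $\bP\x$ instead of $\x$}, where $\bP$ projects onto the span of the retained inputs.

\textbf{Theoretical Contributions.} We prove the main theorem from this substitution and the fact that an affine function equals its linearization (Appendices~\ref{app:freeze} and~\ref{app:pred}). The proof never examines the upper layers, so it also covers degenerate networks and vector outputs. To make the account complete, we prove all three companion theorems as well. For the parameter norm and the perceptron, we shorten the proofs in \cite{BMS25} using known arguments, which we credit below and do not claim to improve. Every proof is given in full.

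\textbf{Related work.} The framework and the four theorems are due to \cite{BMS25}, whose proof of the main theorem is the only earlier one we know. Their proofs already use the exactness of linearization within a single layer, which we isolate as Lemma~\ref{lem:freeze}. They also multiply the first layer by a projector, a rank-one one, in their analysis of the parameter norm. The closest precedent for our substitution is \cite{CM23}, which unlearns in linear graph networks by projecting the weights onto the span of the remaining features. Related layerwise projections are used for class forgetting in \cite{KSR24}. Thus the operation is known, and our contribution is its use to prove exactness of the relaxation. The least squared parameter norm of a depth-$L$ linear network with predictor $\w$ is $L\|\w\|_2^{2/L}$ \cite[Section~5]{GLSS18}, and we reproduce the standard AM--GM proof of this identity. Our perceptron argument is the textbook existence of a basic solution to a linear system. The same idea underlies the pruning of linearly dependent neurons \cite{SOR20,CFDD22}.

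\section{Unlearning as Minimum-Complexity Interpolation}

We recall the setting of \cite{BMS25}, with standard notation collected in Appendix~\ref{app:notation}. A model $f(\bt,\x)\in\R$ has parameters $\bt\in\R^d$ and input $\x\in\R^m$. Write $\Data_r=\{(\x_i,y_i)\}_{i=1}^{n_r}$, and call $\bt$ an \textit{interpolator} if $f(\bt,\x_i)=y_i$ for all $i\in[n_r]$. For a complexity measure $R:\R^d\to\R$, the \textit{exact unlearning problem} is
\begin{equation}\label{eq:exact}
\min_{\bt}\ R(\bt)\qquad\text{s.t.}\quad f(\bt,\x_i)=y_i\quad\forall i\in[n_r].
\end{equation}
The trained parameters $\bt^*$ fit all of $\Data$, but our only standing assumption is that $\bt^*$ is an interpolator of $\Data_r$. We place no condition on the number of samples or on their linear independence.

\section{The Relaxed Framework}

Given a surrogate objective $\tilde R$, the \textit{relaxed unlearning problem} is
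\begin{equation}\label{eq:relaxed}
\min_{\bt}\ \tilde R(\bt)\qquad\text{s.t.}\quad \nabla_{\bt} f(\bt^*,\x_i)^\top(\bt-\bt^*)=0\quad\forall i\in[n_r].
\end{equation}
In \cite{BMS25} it is written in terms of the drift $\bm\Delta=\bt-\bt^*$.

Each surrogate in their guarantees leaves one layer free and freezes the others. Let $\F$ be the affine space of parameters that agree with $\bt^*$ outside the free layer. The surrogate is then
\begin{equation}\label{eq:surrogate}
\tilde R(\bt)=R(\bt)+\delta_{\{\bt\notin\F\}},
\end{equation}
where $\delta_{\{a\}}$ equals $+\infty$ when $a$ holds and $0$ otherwise. On $\F$, the constraints of \eqref{eq:relaxed} involve only derivatives in the free layer, so no differentiability in the frozen layers is needed.

\begin{lemma}\label{lem:freeze}
Suppose that $f(\cdot,\x_i)$ is affine on $\F$ for each $i$. Then the solutions of \eqref{eq:relaxed} with surrogate \eqref{eq:surrogate} are exactly the minimizers of $R$ among the interpolators in $\F$.
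\end{lemma}

To obtain a guarantee for every relaxed solution, it therefore suffices to exhibit one interpolator in $\F$ of small complexity.

\section{Theoretical Guarantees}

We now state the four guarantees, numbered as in \cite{BMS25}. The proofs are in Appendix~\ref{app:proofs}, and Table~\ref{tab:compare} compares their ingredients with those of the original proofs.

\begin{table}[t]
\centering
\small
\caption{Ingredients of the original proofs and of the proofs given here.}
\label{tab:compare}
\begin{tabular}{l p{7.2cm} p{5.4cm}}
\toprule
\textbf{Theorem} & \textbf{Proof in \cite{BMS25}} & \textbf{Proof here}\\
\midrule
\ref{th:linear} & Three regression lemmas; first-order optimality & Lemma~\ref{lem:freeze}\\[3pt]
\ref{th:pred} (main) & Three regression lemmas; rank-one perturbation; gradient and trace computation; predictor expansion; exact linearization & Lemma~\ref{lem:freeze}; $\A_1^*\mapsto\A_1^*\bP$\\[3pt]
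\ref{th:param} & Matrix H\"older inequality; layerwise reduction to rank one; change of variables; AM--GM & Submultiplicativity; AM--GM\\[3pt]
\ref{th:width} & Echelon form of a kernel basis; successive elimination; exact linearization & Lemma~\ref{lem:freeze}; a basis of columns\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Linear Model}

We begin with $f(\bt,\x)=\bt^\top\x$, where nothing needs to be frozen.

\begin{theorem}\label{th:linear}
Let $\tilde R(\bt)=R(\bt)=\|\bt\|_2$. Every solution of the relaxed problem \eqref{eq:relaxed} solves the exact problem \eqref{eq:exact}.
\end{theorem}

\subsection{Deep Linear Network}

Let $L\geq2$ and $f(\bt,\x)=\bc^\top\A_{L-1}\cdots\A_1\x$. Here $\bt$ collects the entries of $\bc\in\R^{h_{L-1}}$ and of the matrices $\A_\ell\in\R^{h_\ell\times h_{\ell-1}}$, with $h_0=m$ and arbitrary positive widths. The \textit{predictor} is $\w(\bt)=\A_1^\top\cdots\A_{L-1}^\top\bc$, so that $f(\bt,\x)=\w(\bt)^\top\x$.

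\subsubsection{Predictor Norm}

Let $\bP$ be the orthogonal projector onto $\operatorname{span}\{\x_1,\dots,\x_{n_r}\}$. Let $\bt_P$ be obtained from $\bt^*$ by replacing $\A_1^*$ with $\A_1^*\bP$, so that $f(\bt_P,\x)=f(\bt^*,\bP\x)$.

\begin{theorem}[Main theorem]\label{th:pred}
Let $R(\bt)=\|\w(\bt)\|_2$ and
\[
\tilde R(\bt)=\|\w(\bt)\|_2+\delta_{\{\bc\neq\bc^*\}}+\sum_{\ell=2}^{L-1}\delta_{\{\A_\ell\neq\A_\ell^*\}}.
\]
Then $\bt_P$ solves the relaxed problem \eqref{eq:relaxed}, and every solution of \eqref{eq:relaxed} solves the exact problem \eqref{eq:exact}.
\end{theorem}

To see where the simplification comes from, put $\bu=\A_2^{*\top}\cdots\A_{L-1}^{*\top}\bc^*$. The first-layer perturbation of \cite[Lemma~1]{BMS25} and ours are, respectively,
\[
-\frac{\bu\bu^\top}{\|\bu\|_2^2}\,\A_1^*(\bm I-\bP)
\qquad\text{and}\qquad
-\A_1^*(\bm I-\bP).
\]
The first removes only the part of $\A_1^*(\bm I-\bP)$ that the upper layers can see, and it is undefined when $\bu=\bm0$. Removing all of it turns the update into a change of input, whose effect on the predictions is immediate.

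\subsubsection{Parameter Norm}

Any network returned by Theorem~\ref{th:pred} can be rebalanced to minimize the norm of the parameters.

\begin{theorem}\label{th:param}
Let $\hat\bt$ solve \eqref{eq:exact} for $R(\bt)=\|\w(\bt)\|_2$, and let $\rho=\|\w(\hat\bt)\|_2$. Choose any unit vectors $\bv_\ell\in\R^{h_\ell}$, $0\leq\ell\leq L-1$, with $\w(\hat\bt)=\rho\bv_0$. Define $\tilde\bt$ by
\[
\tilde\A_\ell=\rho^{1/L}\bv_\ell\bv_{\ell-1}^\top\quad\text{for }\ell\in[L-1],\qquad \tilde\bc=\rho^{1/L}\bv_{L-1}.
\]
Then $\tilde\bt$ solves \eqref{eq:exact} for $R(\bt)=\|\bt\|_2$.
\end{theorem}

For $\rho>0$ we have $\tilde\A_1=\rho^{(1-L)/L}\bv_1\w(\hat\bt)^\top$, which is the formula in \cite{BMS25}. The form above also includes $\rho=0$. In general the rebalancing step cannot be absorbed into the choice of surrogate (Appendix~\ref{app:rebalance}).

\subsection{Two-Layer Perceptron}

Finally, let $f(\bt,\x)=\bc^\top\phi(\A\x)$, where $\bc\in\R^h$, $\A\in\R^{h\times m}$ has rows $\bm a_j^\top$, and an arbitrary activation $\phi:\R\to\R$ acts entrywise. Neuron $j$ is \textit{active} if $c_j\neq0$ and $\bm a_j\neq\bm0$.

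\begin{theorem}\label{th:width}
Let $R(\bt)$ count the active neurons, and let $\tilde R(\bt)=R(\bt)+\delta_{\{\A\neq\A^*\}}$. Then \eqref{eq:relaxed} has a solution. Every solution interpolates $\Data_r$ and has at most
\[
s=\dim\operatorname{span}\{\phi(\A^*\x_i):i\in[n_r]\}\leq n_r
\]
active neurons.
\end{theorem}

As in \cite{BMS25}, this bounds the width of the recovered network. It does not assert that the width is minimal among all interpolators.

\section{Conclusion}

With one linear layer left free, the relaxed unlearning problem is the exact problem restricted to that layer. For deep linear networks and the predictor norm, the restriction costs nothing, because projecting the input produces an optimal interpolator and only changes the first layer. For perceptrons, a basis of neurons gives the width bound. These arguments rely on hard freezing, and they leave open the analysis of the quadratic drift penalty used in the practical algorithm of \cite{BMS25}.

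\appendix
\section*{Appendix}

\section{Notation}\label{app:notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. The identity matrix is $\bm I$, and $\e_j$ is the $j$th standard basis vector. A star marks a layer of the trained parameters $\bt^*$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:freeze}}\label{app:freeze}

The point $\bt^*$ is feasible for \eqref{eq:relaxed} and has finite objective, so we may restrict the problem to $\F$, where $\tilde R=R$. An affine function equals its linearization, so for $\bt\in\F$,
\[
\nabla_{\bt} f(\bt^*,\x_i)^\top(\bt-\bt^*)=f(\bt,\x_i)-f(\bt^*,\x_i)=f(\bt,\x_i)-y_i .
\]
Hence a point of $\F$ is feasible for \eqref{eq:relaxed} exactly when it is an interpolator. \qed

\subsection{Proof of Theorem \ref{th:linear}}

Apply Lemma~\ref{lem:freeze} with $\F=\R^d$. \qed

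\subsection{Proof of Theorem \ref{th:pred}}\label{app:pred}

The free layer is $\A_1$, in which $f$ is linear. The point $\bt_P$ lies in $\F$, and it is an interpolator because $\bP\x_i=\x_i$. For any interpolator $\bt$, the difference $\w(\bt)-\w(\bt^*)$ is orthogonal to every $\x_i$, so $\bP$ maps it to zero. Therefore
\begin{equation}\label{eq:key}
\|\w(\bt_P)\|_2=\|\bP\w(\bt^*)\|_2=\|\bP\w(\bt)\|_2\leq\|\w(\bt)\|_2 .
\end{equation}
Thus the minimum of $R$ over all interpolators is attained at $\bt_P\in\F$. By Lemma~\ref{lem:freeze}, the solutions of \eqref{eq:relaxed} are exactly the interpolators in $\F$ that attain this minimum. \qed

\medskip
\noindent\textit{Vector outputs.} Replace $\bc^\top$ with a matrix $\bm C$, impose the constraints on each output coordinate, and put $\bm W(\bt)=\bm C\A_{L-1}\cdots\A_1$. The same reasoning gives $\bm W(\bt_P)=\bm W(\bt^*)\bP=\bm W(\bt)\bP$ for every interpolator $\bt$. The theorem therefore holds when $R$ is the Frobenius norm, spectral norm, nuclear norm, or rank of $\bm W(\bt)$, since multiplication by $\bP$ increases none of these.

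\subsection{Proof of Theorem \ref{th:param}}

For any interpolator $\bt$, the optimality of $\hat\bt$, submultiplicativity of the Frobenius norm, and the AM--GM inequality give, in turn,
\[
\rho^2\leq\|\w(\bt)\|_2^2\leq\|\bc\|_2^2\prod_{\ell=1}^{L-1}\|\A_\ell\|_F^2\leq\left(\frac{\|\bt\|_2^2}{L}\right)^{L}.
\]
Hence $\|\bt\|_2^2\geq L\rho^{2/L}$. Since $\bv_\ell^\top\bv_\ell=1$, we have $\w(\tilde\bt)=\rho\bv_0=\w(\hat\bt)$, so $\tilde\bt$ is an interpolator. Each of its $L$ layers has norm $\rho^{1/L}$, so it attains the bound. \qed

\subsubsection{Necessity of Rebalancing}\label{app:rebalance}

This example is not used in any proof. Take $L=2$, $h_1=1$, and $m=3$, so that $f(\bt,\x)=c\,\bm a^\top\x$. Let $\Data_r=\{(\e_1,1)\}$ and $\Data_f=\{(\e_2,1)\}$, both of which are fit by $c^*=2$ and $\bm a^*=(\e_1+\e_2)/2$. The interpolators of $\Data_r$ with least parameter norm are $(c,\bm a)=\pm(1,\e_1)$. The constraint in \eqref{eq:relaxed} reads $c/2+2a_1=2$, and its left side equals $\pm5/2$ at these two points. So no surrogate makes \eqref{eq:relaxed} alone return an interpolator of least parameter norm.

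\subsection{Proof of Theorem \ref{th:width}}

The free layer is $\bc$, in which $f$ is linear. Let $\bPhi\in\R^{n_r\times h}$ have rows $\phi(\A^*\x_i)^\top$, so that its rank is $s$. The label vector $\y=\bPhi\bc^*$ lies in the column space of $\bPhi$, which is spanned by $s$ of the columns. Hence $\y=\bPhi\bc$ for some $\bc$ with at most $s$ nonzero entries, and $(\bc,\A^*)$ is an interpolator in $\F$ with $R\leq s$. Since $R$ takes finitely many values, its minimum over the interpolators in $\F$ is attained and is at most $s$. Lemma~\ref{lem:freeze} completes the proof. \qed

\end{document}
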